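# MESH-INDEPENDENT SUPERLINEAR RATES OF A SAFEGUARDED SEMISMOOTH NEWTON METHOD FOR AFFINE DIFFERENTIAL VARIATIONAL INEQUALITIES WITH DEFINABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steffensen proved local superlinear convergence of a semismooth Newton method for one Runge-Kutta step of an affine differential variational inequality with box constraints and a strictly diagonally dominant matrix. We add a fixed-point safeguard and prove non-asymptotic bounds that are uniform for small step sizes. They cover her setting, and also positive definite matrices together with any closed convex set definable in an o-minimal structure. For one time step the method converges from every starting point. On bounded sets of previous states and starting points, $k$ iterations reduce the error by the factor $(C/k)^k$, and by a doubly exponential factor if the set is semialgebraic. Under a strong monotonicity condition, a variant of the method attains the bound $(C/k)^k$ for all time steps at once, with two-point boundary conditions. This holds globally for linear dynamics and boundary conditions, and on a ball of mesh-independent radius otherwise. Strict complementarity is not assumed. For the concatenated system the bound is sharp up to the value of $C$.

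**Key words:** *differential variational inequality, semismooth Newton method, mesh independence, Runge-Kutta methods, o-minimal structures*

**Mathematics Subject Classification:** *90C33, 49M15, 65K15, 03C64*

## 1 Introduction

A differential variational inequality (DVI), in the sense of Pang and Stewart [13], couples an ordinary differential equation with a variational inequality. We consider the affine problem

$$
\begin{aligned}
\dot x(t)&=f(t,x(t))+B(t,x(t))\,u(t),\qquad t\in[0,T],\\
u(t)&\in\mathcal S(K,\;d(t)+Dx(t)+E\,\cdot\,),\\
0&=\Psi(x(0),x(T)).
\end{aligned}\tag{1.1}
$$

Here $x(t)\in\mathbb R^n$, the set $K\subseteq\mathbb R^m$ is closed and convex, and $\mathcal S(K,G)$ consists of all $u\in K$ with $G(u)^T(v-u)\ge0$ for every $v\in K$.

Steffensen [19] discretized the initial value problem by a Runge-Kutta method and solved each time step by the semismooth Newton method of Qi and Sun [15]. If $K$ is a box, $E$ is strictly diagonally dominant with positive diagonal, and the step size is small, the iterates converge superlinearly from some neighbourhood of the solution [19, Theorem 3.6]. The theorem quantifies neither the neighbourhood nor the rate, and both may vary with the time step and the grid. It therefore gives no bound on the number of iterations. The experiments in [19] treat boundary value problems by solving all time steps at once. One of them shows an almost constant iteration count under grid refinement, which the theory there does not cover.

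Several related results are known. Locally Lipschitz maps that are definable in an o-minimal structure are semismooth [4], so local superlinear convergence for a fixed problem extends to many other sets $K$. Chen and Xiang [5] analyse Newton iterations for the time steps of differential linear complementarity systems. Global convergence can be enforced by fixed-point steps [1] or, for minimization problems, by adaptive regularization [2]. The global rates obtained in this way are at best linear, and the superlinear statements are asymptotic. Recent work also includes semilocal convergence criteria [18] and a continuous-time method for constrained linear control systems [11].

The result closest to ours is the mesh-independence theorem of Hintermüller and Ulbrich [10]. For a class of box-constrained problems it guarantees any prescribed linear rate on all fine grids, near a solution that satisfies strict complementarity. For other classes of problems, iteration counts can grow under refinement [14].

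We prove a superlinear bound that holds from the first iteration and is uniform in the grid. For a safeguarded method, the errors $e_k$ satisfy

$$
\sum_{k\ge0}\frac{e_{k+1}}{e_k}\le C,\qquad\text{and hence}\qquad e_k\le\Big(\frac Ck\Big)^k e_0 .\tag{1.2}
$$

At most $C$ Newton steps are ever rejected. We assume that $K$ is definable and the step size is small, and we make no assumption on the active constraints. There are two main results.

1. **One time step (Theorem 3.7).** Let $E$ be positive definite, or let $K$ and $E$ be as in [19]. The method converges from every starting point, and (1.2) holds uniformly on bounded sets of previous states and starting points. For semialgebraic $K$, the relative accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ iterations, with the same uniformity.
2. **All time steps at once (Theorem 3.9).** Let $E$ be positive definite and let the linearized problem be well posed and strongly monotone. For linear dynamics and boundary conditions, (1.2) holds for all starting points and all inhomogeneous data. In the nonlinear case it holds on a ball whose radius is independent of the grid. This gives $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations, and this order is attained.

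The main tool is Lemma 3.3. The relative linearization error of the projection onto $K$ does not tend to zero uniformly in the base point. Its *sum over geometrically decreasing scales*, however, is bounded uniformly in the base point, and such a bound survives averaging over a time grid.

The proof of this lemma uses definable curves of worst points, as in [12, 4]. The safeguard is a standard device (see [1]), and Algorithm 2 contains a variant of the smoothing step of [20]. Passing from a bounded sum to a superlinear bound on a product is familiar from the one-dimensional discrete Newton method [16] and from quasi-Newton methods [17].

Section 2 describes the discretization and its stability. Section 3 contains the algorithms and their analysis. Section 4 shows by examples that the safeguard cannot be omitted and that (1.2) is sharp for the concatenated system.

### 1.1 Applications

Boundary value problems of the form (1.1) arise from differential Nash games. Suppose that player $i$ chooses $u_i(t)\in K_i$ to minimize

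$$
\frac12\int_0^T\big(y^TQ_iy+u_i^TE_iu_i\big)\,dt,\qquad \dot y=A_0y+\sum_jB_ju_j,\quad y(0)=y^0,
$$

where $E_i$ is symmetric positive definite. Collecting $y$ and the adjoint states in $x$, the necessary conditions become (1.1) with linear dynamics, $K=\prod_iK_i$ and $E=\operatorname{diag}(E_i)$.

Our monotonicity condition is satisfied when the vector of the players' partial gradients is strongly monotone in $L^2$. This is the case on every horizon for one player with $Q_1\succeq0$, and on short horizons for any number of players. The sets $K_i$ may be described, for instance, by linear, second-order cone or semidefinite constraints.

## 2 Runge-Kutta Time-Stepping Scheme for Affine DVIs

We write $|\cdot|$ for the Euclidean norm and $\Pi$ for the Euclidean projection onto $K$. For every $\gamma>0$, the inclusion $u\in\mathcal S(K,G)$ is equivalent to $u=\Pi(u-\gamma G(u))$ [9].

Let $h=T/N$ and $t_\nu=\nu h$. Fix a Runge-Kutta method with coefficients $a_{ij}$, weights $\omega_j$ and nodes $c_i=\sum_ja_{ij}$. For $\nu=1,\dots,N$, the scheme of [19] reads

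$$
\begin{aligned}
X_{\nu,i}&=x_{\nu-1}+h\sum_{j=1}^sa_{ij}\,(f_{\nu,j}+B_{\nu,j}u_\nu),\qquad i=1,\dots,s,\\
x_\nu&=x_{\nu-1}+h\sum_{j=1}^s\omega_j\,(f_{\nu,j}+B_{\nu,j}u_\nu),
\end{aligned}\tag{2.1}
$$

$$
u_\nu=\Pi\big(u_\nu-d(t_\nu)-Dx_\nu-Eu_\nu\big).\tag{2.2}
$$

Here $f_{\nu,j}$ and $B_{\nu,j}$ are the values of $f$ and $B$ at $(t_{\nu-1}+c_jh,X_{\nu,j})$. The following assumption is in force throughout.

**Assumption 2.1.**

1. The functions $f$ and $B$ are $C^2$ on $\mathbb R\times\mathbb R^n$, and $\Psi$ is $C^2$. The functions $B$, $D_xf$, $D_xB$ and $d$ are bounded.
2. The weights satisfy $\sum_j\omega_j=1$.
3. The set $K$ is nonempty, closed and convex, and one of the following holds:
   - (a) $E$ is positive definite, not necessarily symmetric;
   - (b) $K$ is a box, and $E$ is strictly row diagonally dominant with positive diagonal.

Constants denoted by $C$ may change from line to line. They never depend on $h$ or $\nu$.

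We begin with one time step. Fix $\nu$ and $x_{\nu-1}$, and write $d=d(t_\nu)$. The unknown is $z=(\xi,u)$, where $\xi=(X_1,\dots,X_s,x)$. Equations (2.1) take the form $\xi=\xi^0+hg(z)$ with $\xi^0=(x_{\nu-1},\dots,x_{\nu-1})$. We have to find a zero of

$$
F(z)=\begin{pmatrix}\xi-\xi^0-hg(z)\\ u-\Pi(w(z))\end{pmatrix},\qquad w(z)=u-d-Dx-Eu.\tag{2.3}
$$

Let $|\cdot|_*$ be the Euclidean norm in case (a) and the maximum norm in case (b). Then $\Pi$ is nonexpansive for $|\cdot|_*$, and we can fix $\gamma>0$ with $\rho:=|I-\gamma E|_*<1$. Put $\theta=(1+\rho)/2$, and choose $\kappa>0$ such that $\gamma|Dx|_*\le(\theta-\rho)\kappa|x|$ for all $x$. Define

$$
\|z\|=\max\{\kappa|\xi|,\,|u|_*\},\qquad 
H(z)=\begin{pmatrix}\xi^0+hg(z)\\ \Pi\big(u-\gamma(d+Dx+Eu)\big)\end{pmatrix}.
$$

The fixed points of $H$ are the zeros of $F$.

**Proposition 2.2.** *There is a constant $C_0$, and for every $R>0$ there is $\bar h>0$, such that the following holds for $h\le\bar h$ and $|x_{\nu-1}|\le R$. The function $F$ has exactly one zero $z^*$, it satisfies $\|z^*\|\le C_0(1+|x_{\nu-1}|)$, and*

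$$
\|H(z)-z^*\|\le\theta\|z-z^*\|\qquad\text{for all }z.\tag{2.4}
$$

*Proof.* Choose $C_0$ such that $\|H(0)\|\le(1-\theta)C_0(1+|x_{\nu-1}|)$ for $h\le1$. The second component of $H$ is $\theta$-Lipschitz by the choice of $\kappa$. For the first component we use

$$
B(t,X)u-B(t,X')u'=B(t,X)(u-u')+\big(B(t,X)-B(t,X')\big)u',
$$

which gives $|g(z)-g(z')|\le C(1+\|z'\|)\|z-z'\|$. For small $h$ we thus have $\|H(z)-H(z')\|\le\theta\|z-z'\|$ for all $z$ and all $z'$ with $\|z'\|\le C_0(1+R)$.

Hence $H$ is a contraction of the closed ball of radius $C_0(1+|x_{\nu-1}|)$ into itself. Taking its fixed point for $z'$ gives (2.4), which implies uniqueness. □

For an initial value problem it follows that $|x_\nu-x_{\nu-1}|\le Ch(1+|x_{\nu-1}|)$, with $C$ independent of $R$. By Gronwall's inequality, one value of $R$ serves for all time steps of all fine grids.

We turn to the concatenated system, which consists of (2.1) and (2.2) for all $\nu$ together with $\Psi(x_0,x_N)=0$. The next assumption is needed only for this system.

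**Assumption 2.3.** The matrix $E$ is positive definite, and we are in one of two cases.

- **(L)** We have $f(t,x)=A(t)x+b(t)$, $B(t,x)=\bar B(t)$ and $\Psi(x,x')=\Psi_0x+\Psi_1x'-\psi$.
- **(N)** The function $d$ is continuous, and $(\bar x,\bar u)$ is a solution of (1.1) with continuous $\bar u$. We put $A(t)=D_x[f(t,x)+B(t,x)\bar u(t)]_{x=\bar x(t)}$, $\bar B(t)=B(t,\bar x(t))$ and $(\Psi_0,\Psi_1)=\Psi'(\bar x(0),\bar x(T))$.

Let $\dot W=AW$ with $W(0)=I$. In both cases, the matrix $Z=\Psi_0+\Psi_1W(T)$ is invertible, and there are $\lambda\ge0$ and $\mu>0$ such that

$$
\int_0^Te^{-\lambda t}\,v^T(Ev+Dy_v)\,dt\ \ge\ 3\mu\int_0^Te^{-\lambda t}|v|^2\,dt\qquad\text{for all }v\in L^2.\tag{2.5}
$$

Here $y_v$ solves $\dot y=Ay+\bar Bv$ with $\Psi_0y(0)+\Psi_1y(T)=0$.

**Remark 2.4.** For initial value problems, $Z=I$, and the Volterra operator $v\mapsto y_v$ has norm $O(1/\lambda)$ in the weighted space. In that case (2.5) follows from the positive definiteness of $E$.

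For grid functions $v=(v_1,\dots,v_N)$ we use

$$
\|v\|_1=\frac1N\sum_\nu|v_\nu|,\qquad \|v\|_2^2=\langle v,v\rangle=h\sum_\nu e^{-\lambda t_\nu}|v_\nu|^2,\qquad \|v\|_\infty=\max_\nu|v_\nu|.
$$

Then $\|v\|_1\le C\|v\|_2$ and $\|v\|_2\le C\|v\|_\infty$. The maps $E$ and $\Pi$ act on grid functions node by node.

**Proposition 2.5.** *Under Assumption 2.3 there are $\bar h,C,\gamma>0$, $\theta\in(0,1)$, $L\ge0$ and $\delta\in(0,\infty]$ with the following properties for $h\le\bar h$.*

1. *The concatenated system has a solution with control $u^*$. On $U=\{u:\|u-u^*\|_2\le\delta\}$ there is a $C^2$ map $u\mapsto x(u)$ that solves (2.1) and the boundary condition, and $x(u^*)$ is the state of this solution.*
2. *Put $q_\nu(u)=d(t_\nu)+Dx_\nu(u)$. For $u\in U$ and all $v$,*
$$
\begin{gathered}
\|x'(u)v\|_\infty+\|q'(u)v\|_\infty\le C\|v\|_1,\qquad \|q''(u)[v,v]\|_\infty\le L\|v\|_1^2,\\
\langle Ev+q'(u)v,v\rangle\ge\mu\|v\|_2^2 .
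\end{gathered}\tag{2.6}
$$
3. *The map $\mathcal H(u)=\Pi(u-\gamma(Eu+q(u)))$ is $\theta$-Lipschitz on $U$ for $\|\cdot\|_2$, and $|I-\gamma E|\le\theta$.*

*In case (N), $\delta$ is finite. In case (L), $\delta=\infty$, $L=0$, and the constants are independent of $d$, $b$, $\psi$ and $K$.*

*Proof.* Consider case (N). Put $p=hu_\nu$ and $\tau=h+|p|$. For small $\tau$ the stage equations in (2.1) are a contraction, so that $x_\nu=x_{\nu-1}+\Theta(x_{\nu-1},p)$. The map $\Theta$ is $C^2$ and satisfies $|\Theta(x,p)|\le C\tau(1+|x|)$. For bounded $x$, implicit differentiation gives

$$
\begin{gathered}
\Theta=hf+Bp+O(\tau^2),\qquad \Theta_x=D_x(hf+Bp)+O(\tau^2),\qquad\Theta_p=B+O(\tau),\\
\Theta_{xx}=O(\tau),\qquad \Theta_{xp}=O(1),\qquad\Theta_{pp}=O(1),
\end{gathered}
$$

where $f$ and $B$ are evaluated at $(t_\nu,x)$.

If $\|u\|_2$ is bounded, then $h|u_\nu|=O(\sqrt h)$ and $\sum_\nu(h+h|u_\nu|)=O(1)$. We apply Gronwall's inequality to the recursion and to its first two variations. On bounded sets of $x_0$ and $\|u\|_2$, this shows that the maps $(x_0,u)\mapsto x_\nu$ are uniformly bounded, and that their first two derivatives are uniformly bounded with respect to the norm $|x_0|+\|u\|_1$.

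Let $\bar u^h=(\bar u(t_\nu))_\nu$. At the point $(\bar x(0),\bar u^h)$, the expansions above yield, uniformly as $h\to0$,

$$
x_\nu=\bar x(t_\nu)+o(1),\qquad \frac{\partial x_\nu}{\partial x_0}=W(t_\nu)+o(1),\qquad 
\frac1h\frac{\partial x_\nu}{\partial u_i}=\mathbf 1_{i\le\nu}W(t_\nu)W(t_i)^{-1}\bar B(t_i)+o(1).
$$

Thus $\Psi(x_0,x_N)=o(1)$ at this point, and its derivative in $x_0$ is $Z+o(1)$. For small $h$, a small fixed $\delta$ and $\|u-\bar u^h\|_2\le2\delta$, the map $x_0\mapsto x_0-Z^{-1}\Psi(x_0,x_N)$ is therefore a $\frac12$-contraction of a fixed ball about $\bar x(0)$ into itself. Its fixed point defines $x(u)$, and implicit differentiation gives the first line of (2.6).

Since $x_0(\bar u^h)=\bar x(0)+o(1)$, we also have $(x'(\bar u^h)v)_\nu=h\sum_i(\Gamma(t_\nu,t_i)+o(1))v_i$, where

$$
\Gamma(t,t')=W(t)\big[\mathbf 1_{t'\le t}I-Z^{-1}\Psi_1W(T)\big]W(t')^{-1}\bar B(t')
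$$

is the kernel of $v\mapsto y_v$. Identify grid functions with functions that are constant on each $(t_{\nu-1},t_\nu]$. Then $x'(\bar u^h)v-y_v$ is uniformly $o(1)\|v\|_2$. By (2.5), the second line of (2.6) holds at $\bar u^h$ with $2\mu$ in place of $\mu$. After decreasing $\delta$, it holds on the whole ball.

It follows that $\|I-\gamma(E+q'(u))\|_2^2\le1-2\gamma\mu+C\gamma^2$. For small $\gamma$, the map $\mathcal H$ is thus a contraction on the ball, and $|I-\gamma E|<1$. Since $\|\mathcal H(\bar u^h)-\bar u^h\|_2=o(1)$, it has a fixed point $u^*$ with $\|u^*-\bar u^h\|_2\le\delta$ for small $h$. This settles case (N).

In case (L), the equations for the state are linear and uniquely solvable for small $h$. Hence $x(u)$ is affine and defined for all $u$. Its derivative does not depend on $d$, $b$, $\psi$ or $K$, and it obeys the same kernel formula. The estimates therefore hold on the whole space, and $u^*$ is the unique fixed point of $\mathcal H$. □

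## 3 Semismooth Newton Method

We first recall the notions that we need from [6, 8] and introduce a modulus of semismoothness.

**Definition 3.1.**

1. An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^k$ that contains all semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. We fix one such structure and call its members *definable*. A map is definable if its graph is.
2. The *generalized Jacobian* $\partial\Pi(w)$ is the convex hull of all limits of $\Pi'(w_i)$, where $w_i\to w$ through points of differentiability.
3. For $w\in\mathbb R^m$ and $r>0$ let
$$
\sigma(w,r)=\frac1r\max\big\{|\Pi(w+v)-\Pi(w)-\Lambda v|\ :\ |v|\le r,\ \Lambda\in\partial\Pi(w+v)\big\}.
$$

The maximum exists because $\partial\Pi$ has a closed graph and $|\Lambda|\le1$. We have $0\le\sigma\le2$, and $r\sigma(w,r)$ is nondecreasing in $r$.

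Definable sets are closed under first-order constructions. Hence, if $K$ is definable, so are $\Pi$, $\partial\Pi$ and $\sigma$; for the convex hull one uses Carathéodory's theorem. The semialgebraic sets form an o-minimal structure, and there is a larger one in which the exponential function is definable [21].

**Proposition 3.2** ([8], [7])**.**

1. *A definable set-valued map with nonempty values has a definable selection.*
2. *For every definable $\varphi:\mathbb R^m\times(0,\infty)\to\mathbb R$ there is an integer $p$ with the following property. For each $w$, at most $p$ points divide $(0,\infty)$ into open intervals on which $\varphi(w,\cdot)$ is $C^1$ and monotone.*
3. *If $K$ is definable and $c$ is a $C^1$ curve, then for almost every $r$ we have $(\Pi\circ c)'(r)=\Lambda c'(r)$ for all $\Lambda\in\partial\Pi(c(r))$.*

The third statement is the chain rule [7, Theorem 5.8] for the components of $\Pi$. It applies because the rows of $\Lambda$ are generalized gradients of these components [6, Proposition 2.6.2].

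**Lemma 3.3.** *Let $K$ be definable. There is a constant $C_K$ such that*

$$
\int_0^\infty\sigma(w,r)\,\frac{dr}{r}\le C_K\qquad\text{for all }w\in\mathbb R^m.\tag{3.1}
$$

*Moreover, let $J\subseteq\mathbb N_0$, $c\ge1$ and $\theta\in(0,1)$. If positive numbers $r_k$, $k\in J$, satisfy $r_j\le c\,\theta^{j-k}r_k$ for $j>k$, then*

$$
\sum_{k\in J}\sigma(w,r_k)\le2C_K\Big(1+\frac{\log(2c)}{\log(1/\theta)}\Big)\qquad\text{for all }w\in\mathbb R^m.\tag{3.2}
$$

*Proof.* Select definably a maximizer $v=r\,e(w,r)$, $\Lambda=\Lambda(w,r)$ in the definition of $\sigma$, and put

$$
\phi(w,r)=\frac{\Pi(w+r\,e(w,r))-\Pi(w)}{r}.
$$

Then $|e|\le1$, $|\phi|\le1$ and $\sigma=|\phi-\Lambda e|$.

Fix $w$. By Proposition 3.2, at most $p$ points divide $(0,\infty)$ into intervals on which all $2m$ components of $e$ and $\phi$ are $C^1$ and monotone in $r$. The number $p$ does not depend on $w$. Differentiating $r\phi=\Pi(w+re)-\Pi(w)$ on these intervals gives

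$$
\phi+r\phi'=\Lambda(e+re')\qquad\text{for almost every }r.
$$

Consequently

$$
\frac{\sigma(w,r)}r=|\Lambda e'-\phi'|\le|e'|+|\phi'|
$$

almost everywhere. Each component varies by at most $2$ on each interval. This proves (3.1) with $C_K=4m(p+1)$.

For $t\ge r$ we have $\sigma(w,t)\ge(r/t)\sigma(w,r)$, so that

$$
\sigma(w,r)\le2\int_r^{2r}\sigma(w,t)\,\frac{dt}t .
$$

If $j>k$ and the intervals $[r_j,2r_j]$ and $[r_k,2r_k]$ meet, then $c\,\theta^{j-k}\ge1/2$. Hence no point lies in more than $1+\log(2c)/\log(1/\theta)$ of these intervals. Summation gives (3.2). □

**Remark 3.4.** For boxes, (3.1) is elementary. The $i$th component of the remainder is at most $\sum_\beta|w_i-\beta|\,\mathbf 1_{|w_i-\beta|\le r}$, where $\beta$ runs over the finite bounds on the $i$th coordinate. Integration gives $C_K=2m$ for every box.

**Lemma 3.5.** *Let $K$ be semialgebraic. There are $\alpha\in(0,1]$, $C$ and $p$ such that for every $w$ there is a nonempty set $Y(w)\subset\mathbb R$ of at most $p$ points with*

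$$
\sigma(w,e^{-y})\le C\,e^{-\alpha\operatorname{dist}(y,Y(w))}\qquad\text{for all }y\in\mathbb R .
$$

*Proof.* For $\ell>1$ define

$$
\Phi(\ell)=\sup_{w\in\mathbb R^m,\ a>0}\ \inf_{a<r<\ell a}\sigma(w,r).
$$

This function is semialgebraic, and $\Phi(\ell)\le\min\{2,C_K/\log\ell\}$ by (3.1). Since it tends to zero, its Puiseux expansion at infinity gives $\Phi(\ell)\le C\ell^{-\alpha}$ for some $\alpha\in(0,1]$.

Let $Y(w)$ consist of $0$ and of the numbers $-\log r_j$, where the $r_j$ are the division points for $\sigma(w,\cdot)$ from Proposition 3.2. Put $r=e^{-y}$ and $\ell=e^{\operatorname{dist}(y,Y(w))}$. If $\ell=1$, we use $\sigma\le2$. Otherwise $\sigma(w,\cdot)$ is monotone on $(r/\ell,r\ell)$. Its value at $r$ is then at most its infimum over one of the intervals $(r/\ell,r)$ and $(r,r\ell)$, and hence at most $\Phi(\ell)$. □

The next estimate is standard. We include the proof because we need uniform constants.

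**Lemma 3.6.** *The matrices $I-\Lambda+\Lambda E$, with $\Lambda\in\partial\Pi(w)$ and $w\in\mathbb R^m$, have uniformly bounded inverses. In the setting of Proposition 2.5, let $u\in U$, let $M=E+q'(u)$, and let $\Lambda$ be block diagonal with blocks $\Lambda_\nu\in\partial\Pi(w_\nu)$. Then the equation $(I-\Lambda+\Lambda M)v=p$ is uniquely solvable, and*

$$
\|v\|_2\le C\|p\|_2,\qquad\|v\|_1\le C\|p\|_1 .
$$

*Proof.* In case (b), $\Lambda$ is diagonal with entries in $[0,1]$. Then $I-\Lambda+\Lambda E$ is strictly row diagonally dominant with a uniform margin, so its inverse is uniformly bounded.

In general, $\Pi$ is firmly nonexpansive, so $(\Lambda a)^T(a-\Lambda a)\ge0$ for its derivatives. This inequality passes to limits and convex combinations. The equation for $v$ says that $v-p=\Lambda a$ with $a=v-Mv$. Thus $\langle v-p,\,p-Mv\rangle\ge0$, and

$$
\mu\|v\|_2^2\le\langle Mv,v\rangle\le(1+\|M\|_2)\,\|v\|_2\|p\|_2 .
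$$

This proves unique solvability and the first bound. The same argument in $\mathbb R^m$, with $E$ in place of $M$, proves the first assertion in case (a).

Finally, put $v^0=(I-\Lambda+\Lambda E)^{-1}p$, so that $\|v^0\|_1\le C\|p\|_1$. Since $(I-\Lambda+\Lambda M)(v-v^0)=-\Lambda q'(u)v^0$, the first bound and (2.6) give $\|v-v^0\|_2\le C\|v^0\|_1$. The second bound follows. □

For one time step we use the Newton matrices of [19], namely

$$
V=\begin{pmatrix}I-hg_\xi(z)&-hg_u(z)\\ \Lambda\tilde D&I-\Lambda+\Lambda E\end{pmatrix},\qquad\Lambda\in\partial\Pi(w(z)),\tag{3.3}
$$

where $\tilde D\xi=Dx$. Given the contraction constant $\theta$, fix

$$
0<\eta\le\theta\,\frac{1-\theta}{1+\theta},\qquad\text{and put}\qquad\eta_0=\eta\,\frac{1-\theta}{1+\theta}.\tag{3.4}
$$

**Algorithm 1:** Safeguarded Semismooth Newton Method for One Time Step

Choose $z^0$. For $k=0,1,2,\dots$:

1. If $F(z^k)=0$, stop.
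2. Choose any matrix $V_k$ of the form (3.3) at $z^k$. If it is invertible, put $\hat z^k=z^k-V_k^{-1}F(z^k)$.
3. If $\hat z^k$ is defined and $\|\hat z^k-H(\hat z^k)\|\le\eta\|z^k-H(z^k)\|$, accept the Newton step and set $z^{k+1}=\hat z^k$. Otherwise reject it and set $z^{k+1}=H(z^k)$.

If an algorithm stops, we continue its sequence of iterates as a constant and read $0/0$ as $0$.

**Theorem 3.7.** *Let Assumption 2.1 hold, let $K$ be definable, and let $R>0$. There are $\bar h>0$ and $C$ such that the following holds for all $h\le\bar h$, all $\nu$, all $|x_{\nu-1}|\le R$ and all choices of the matrices $V_k$. Put $r_k=\|z^k-z^*\|$.*

1. *For every starting point, Algorithm 1 satisfies $r_{k+1}\le\theta r_k$.*
2. *If $r_0\le R$, then at most $C$ Newton steps are rejected, and*
$$
\sum_{k\ge0}\frac{r_{k+1}}{r_k}\le C,\qquad r_k\le\Big(\frac Ck\Big)^kr_0\quad(k\ge1).
$$
3. *If $K$ is semialgebraic, there is $a>1$, uniform in the same sense as $C$, such that $r_0\le R$ implies*
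$$
r_k\le\exp(1-a^k)\,r_0\qquad(k\ge0).
$$

*Proof.* By (2.4), every $z$ satisfies

$$
(1-\theta)\|z-z^*\|\le\|z-H(z)\|\le(1+\theta)\|z-z^*\| .
$$

Write $\hat r_k=\|\hat z^k-z^*\|$ when $\hat z^k$ is defined. Together with (3.4) and (2.4), these inequalities show that

$$
r_{k+1}\le\theta r_k\ \text{ for all }k,\qquad\hat r_k>\eta_0r_k\ \text{ if }\hat z^k\text{ is rejected}.\tag{3.5}
$$

This proves the first assertion.

Now let $r_0\le R$. All iterates lie in a bounded set that depends only on $R$ and the fixed data. On this set, (3.3) is an $O(h)$ perturbation of a block triangular matrix with diagonal blocks $I$ and $I-\Lambda+\Lambda E$. By Lemma 3.6, $\|V_k^{-1}\|\le C$ for small $h$.

We have

$$
\hat z^k-z^*=-V_k^{-1}\big(F(z^k)-F(z^*)-V_k(z^k-z^*)\big).
$$

The first component of the bracket is $O(r_k^2)$. With $w^*=w(z^*)$ we have $|w(z^k)-w^*|\le C_1r_k$, so the second component has norm at most $C_1r_k\,\sigma(w^*,C_1r_k)$. Hence

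$$
\hat r_k\le\varepsilon_kr_k,\qquad\varepsilon_k=C\big(\sigma(w^*,C_1r_k)+r_k\big).
$$

By (3.5) and Lemma 3.3, $\sum_k\varepsilon_k\le C$. A rejection requires $\varepsilon_k>\eta_0$, so the number of rejections is bounded. Moreover, (3.5) shows that

$$
r_{k+1}\le\hat r_k/\eta_0\le\varepsilon_kr_k/\eta_0\tag{3.6}
$$

for accepted and rejected steps alike. The sum of the ratios is therefore bounded. The inequality of arithmetic and geometric means gives

$$
\frac{r_k}{r_0}=\prod_{j<k}\frac{r_{j+1}}{r_j}\le\Big(\frac1k\sum_{j<k}\frac{r_{j+1}}{r_j}\Big)^k\le\Big(\frac Ck\Big)^k .
$$

For the third assertion we may assume $r_k>0$. Put $y_j=-\log r_j$ for $j\le k$, and let

$$
Y=(Y(w^*)+\log C_1)\cup\{-\log R\}.
$$

This set has at most $p+1$ points, and Lemma 3.5 gives $\varepsilon_j\le Ce^{-\alpha\operatorname{dist}(y_j,Y)}$. By (3.5) and (3.6), there is a uniform $c>0$ such that, for $j<k$,

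$$
y_{j+1}-y_j\ge\max\{\log(1/\theta),\ \alpha\operatorname{dist}(y_j,Y)-C\}\ge c\,\big(1+\operatorname{dist}(y_j,Y)\big).
$$

The distance function is 1-Lipschitz. Therefore the integral of $1/(1+\operatorname{dist}(y,Y))$ over $[y_j,y_{j+1}]$ is at least $\log(1+c)$. Summing over $j<k$, we obtain

$$
k\log(1+c)\le\sum_{\zeta\in Y}\int_{y_0}^{y_k}\frac{dy}{1+|y-\zeta|}\le2(p+1)\log(1+y_k-y_0).
$$

Thus $y_k-y_0\ge a^k-1$ with $a=(1+c)^{1/(2p+2)}$. □

In particular, from every starting point Algorithm 1 eventually coincides with the undamped method of [19], and it terminates or converges Q-superlinearly.

For the concatenated system, a control with a small mean error may still have large errors at individual nodes. We remove these by local fixed-point steps before linearizing the projection. From now on, $\gamma$ and $\theta$ are those of Proposition 2.5, and $\eta$ satisfies (3.4) for this $\theta$.

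**Algorithm 2:** Safeguarded Semismooth Newton Method for All Time Steps

Choose $u^0$. For $k=0,1,2,\dots$, write $u=u^k$ and proceed as follows.

1. Put $\tau=\|u-\mathcal H(u)\|_1$. If $\tau=0$, stop.
2. For each $\nu$ let $H_\nu(v)=\Pi(v-\gamma(Ev+q_\nu(u)))$. Starting from $v=u_\nu$, replace $v$ by $H_\nu(v)$ as long as $|v-H_\nu(v)|>\tau$. Call the result $\tilde u^k_\nu$.
3. Put $w=\tilde u^k-E\tilde u^k-q(u)$, choose any $\Lambda_\nu\in\partial\Pi(w_\nu)$, and solve the linear system
$$
\hat u=\Pi(w)+\Lambda\big(\hat u-E\hat u-q(u)-q'(u)(\hat u-u)-w\big).\tag{3.7}
$$
4. If $\|\hat u-\mathcal H(\hat u)\|_2\le\eta\|u-\mathcal H(u)\|_2$, set $u^{k+1}=\hat u$. Otherwise reject $\hat u$ and set $u^{k+1}=\mathcal H(u)$.

In case (L), equation (3.7) is the semismooth Newton equation for the concatenated system at $(x(u),\tilde u^k)$, with the states eliminated. If $E=I$, then Step 2 has no influence on $\hat u$.

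**Lemma 3.8.** *For $u^k\in U$, Step 2 uses at most $CN$ projections in total. Moreover,*

$$
\|\mathcal H(u^k)-u^*\|_1+\|\tilde u^k-u^*\|_\infty\le C\|u^k-u^*\|_1 .
$$

*Proof.* Write $u=u^k$. Each $H_\nu$ is a $\theta$-contraction. The initial residuals $\tau_\nu=|u_\nu-H_\nu(u_\nu)|$ have mean $\tau$. The number of replacements at node $\nu$ is at most

$$
1+\frac{\log\max\{1,\tau_\nu/\tau\}}{\log(1/\theta)}\le1+\frac{\tau_\nu}{\tau\log(1/\theta)} .
$$

The sum of these bounds over $\nu$ is at most $CN$.

By (2.6), $\|q(u)-q(u^*)\|_\infty\le C\|u-u^*\|_1$. Hence

$$
|H_\nu(v)-u^*_\nu|\le\theta|v-u_\nu^*|+C\|u-u^*\|_1\qquad\text{for all }v .
$$

Taking $v=u_\nu$ and averaging gives the bound for $\mathcal H(u)$, and also $\tau\le C\|u-u^*\|_1$. Taking $v=\tilde u^k_\nu$ then gives $(1-\theta)|\tilde u^k_\nu-u^*_\nu|\le\tau+C\|u-u^*\|_1$. □

**Theorem 3.9.** *Let Assumptions 2.1 and 2.3 hold, and let $K$ be definable. There are $\bar h>0$, $C$ and $\delta_0\in(0,\infty]$ with the following property. For all $h\le\bar h$, all $u^0$ with $\|u^0-u^*\|_2\le\delta_0$ and all choices of the matrices $\Lambda_\nu$, Algorithm 2 is well defined and rejects at most $C$ Newton steps. Its iterates satisfy*

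$$
\sum_{k\ge0}\frac{\|u^{k+1}-u^*\|_1}{\|u^k-u^*\|_1}\le C\tag{3.8}
$$

*and, for $k\ge1$,*

$$
\|u^k-u^*\|_1+\|x(u^k)-x(u^*)\|_\infty\le\Big(\frac Ck\Big)^k\|u^0-u^*\|_1 .\tag{3.9}
$$

*In case (L), $\delta_0=\infty$, the constants are independent of $d$, $b$ and $\psi$, and they depend on $K$ only through $C_K$.*

*Proof.* Put $s_k=\|u^k-u^*\|_1$ and $r_k=\|u^k-u^*\|_2$, so that $s_k\le Cr_k$. We consider only indices before termination. Let $w^*=u^*-Eu^*-q(u^*)$, so that $u^*=\Pi(w^*)$, and define

$$
\bar\sigma(r)=\frac1N\sum_{\nu=1}^N\sigma(w^*_\nu,r).
$$

Since (3.2) is uniform in $w$, it holds for $\bar\sigma$ with the same constant, whatever the value of $N$.

We first estimate one Newton step from $u^k\in U$. By Lemma 3.8 and (2.6), $\|w-w^*\|_\infty\le C_1s_k$. Subtracting $u^*=\Pi(w^*)$ from (3.7) gives

$$
(I-\Lambda+\Lambda M)(\hat u-u^*)=p,\qquad M=E+q'(u^k),
$$

where

$$
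p=\Pi(w)-\Pi(w^*)-\Lambda(w-w^*)-\Lambda\big(q(u^k)+q'(u^k)(u^*-u^k)-q(u^*)\big).
$$

At each node,

$$
|p_\nu|\le C_1s_k\,\sigma(w^*_\nu,C_1s_k)+Ls_k^2 .
$$

The quantity $Ls_k$ is uniformly bounded on $U$ in both cases. Choose $C_2$ with $C_1s_k\le C_2r_k$. We apply Lemma 3.6, using that $r\sigma(w,r)$ is nondecreasing and that $\sigma^2\le2\sigma$. This yields

$$
\|\hat u-u^*\|_2\le Cs_k,\tag{3.10}
$$

$$
\|\hat u-u^*\|_2^2\le C\big(\bar\sigma(C_2r_k)+L^2r_k^2\big)\,r_k^2,\tag{3.11}
$$

$$
\|\hat u-u^*\|_1\le C\big(\bar\sigma(C_1s_k)+Ls_k\big)\,s_k .\tag{3.12}
$$

In case (N), (3.10) allows us to choose $\delta_0\le\delta$ such that $r_k\le\delta_0$ implies $\hat u\in U$. In case (L) we take $\delta_0=\infty$. The argument for (3.5) now applies to $\mathcal H$ and $\|\cdot\|_2$. By induction, the algorithm is well defined and $r_{k+1}\le\theta r_k$. In particular, $\sum_k(Ls_k+L^2r_k^2)\le C$.

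Next we count the rejections. If step $k$ is rejected, then $\|\hat u-u^*\|_2>\eta_0r_k$. By (3.11),

$$
\eta_0^2\le C\big(\bar\sigma(C_2r_k)+L^2r_k^2\big).
$$

The sum of the right-hand side over all $k$ is bounded by (3.2). Hence at most $C$ steps are rejected. For each of them, Lemma 3.8 gives $s_{k+1}\le Cs_k$, so their total contribution to (3.8) is bounded.

Let $J$ be the set of accepted steps. For $k\in J$ and $j>k$, (3.10) gives

$$
s_j\le Cr_j\le C\theta^{j-k-1}r_{k+1}\le C\theta^{j-k}s_k .
$$

Thus (3.2) applies to the radii $C_1s_k$, $k\in J$. By (3.12),

$$
\sum_{k\in J}\frac{s_{k+1}}{s_k}\le C\sum_{k\in J}\big(\bar\sigma(C_1s_k)+Ls_k\big)\le C .
$$

This proves (3.8). The inequality of arithmetic and geometric means gives $s_k\le(C/k)^ks_0$. Since $\|x(u^k)-x(u^*)\|_\infty\le Cs_k$ by (2.6), we obtain (3.9) after enlarging $C$.

The data $d$, $b$, $\psi$ and the set $K$ entered the estimates only through $C_K$ and the constants of Proposition 2.5. This proves the last assertion. □

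**Remark 3.10.** By (3.8), for every $\varepsilon>0$ all but at most $C/\varepsilon$ iterations reduce the error by the factor $\varepsilon$. This is the counterpart of the mesh-independence theorem of [10] in the absence of strict complementarity. By Lemma 3.8, the controls $\tilde u^k$ converge at the rate (3.9) in the maximum norm. One iteration requires one Newton system, at most two solutions of the discrete state equation, and $O(N)$ projections onto $K$. No variational inequality has to be solved exactly.

## 4 Examples

In the following examples the iterates can be computed in closed form.

### 4.1 Example 1

Theorem 3.7 fails without the safeguard. Let $n=1$, $f=0$, $B=0$ and $d=0$, and start with the exact value of $\xi$.

First take $K=[-1,1]$, $E=3$ and $D=0$. These data satisfy the hypotheses of [19, Theorem 3.6], and $u^*=0$. Since $w=-2u$, the undamped method started at $u=1$ alternates between $1$ and $-1$.

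For positive definite $E$, even a uniform local radius of convergence can fail. We rescale the cyclic example of Ben Gharbia and Gilbert [3]. Let $K=\mathbb R^3_+$, $D=(1,1,1)^T$ and $x_{\nu-1}=\varepsilon>0$. With indices taken modulo $3$, put

$$
(Eu)_i=u_i+\tfrac32u_{i-1}.
$$

Then $u^TEu\ge\frac14|u|^2$ and $u^*=0$. At $u=(-\varepsilon,0,0)$ we have $w=(-\varepsilon,\varepsilon/2,-\varepsilon)$, and the next Newton iterate is $(0,-\varepsilon,0)$. By symmetry the iterates cycle, at the arbitrarily small distance $\varepsilon$ from the solution.

### 4.2 Example 2

The doubly exponential bound of Theorem 3.7 does not extend to the concatenated system, even for a scalar problem. Let $T=1$, $K=\mathbb R_+$, $D=-1$ and $E=1$, and consider

$$
\dot x=\tfrac12u,\qquad x(0)=0,\qquad0\le u\ \perp\ d(t)-x+u\ge0.\tag{4.1}
$$

Every Runge-Kutta method satisfying Assumption 2.1 gives $x_\nu=x_{\nu-1}+hu_\nu/2$. Case (L) of Assumption 2.3 holds with $\lambda=0$, and we can take $\gamma=1$ and $\theta=1/2$.

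**Proposition 4.1.** *For every sufficiently large $k$ there is a bounded function $d$ such that, for every multiple $N$ of $k+1$, Algorithm 2 applied to (4.1) with $u^0=0$ satisfies*

$$
\|u^k-u^*\|_1\ge\Big(\frac1{16k}\Big)^k\|u^0-u^*\|_1>0 .
$$

*All Newton steps are accepted, so the same bound holds for the undamped method.*

*Proof.* Put $P=k+1$ and $\beta=1/(4P)$. Let $y(t)=\beta^j$ on the block $I_j=(j/P,(j+1)/P]$ for $j=0,\dots,P-1$, and let $y(0)=1$. Define

$$
d(t)=\tfrac12\int_0^ty(t')\,dt'-y(t).
$$

Since $P$ divides $N$, the discrete solution is $u^*_\nu=y(t_\nu)$.

We claim that $u^j$ equals $u^*$ on $I_0,\dots,I_{j-1}$ and vanishes on the other blocks. This is true for $j=0$. Suppose that it is true for some $j<P$. Since $E=1$,

$$
w_\nu=y(t_\nu)-\big(x_\nu(u^*)-x_\nu(u^j)\big).
$$

On the first $j$ blocks, $w=y>0$. On $I_j$ we have $w\ge\beta^j(1-1/(2P))>0$. On all later blocks, $w\le\beta^{j+1}-\beta^j/(2P)<0$.

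Equation (3.7) therefore reads $\hat u_\nu=x_\nu(\hat u)-d(t_\nu)$ on $I_0,\dots,I_j$, and $\hat u_\nu=0$ afterwards. Its unique solution agrees with $u^*$ on $I_0,\dots,I_j$. In particular, $\|\hat u-u^*\|_2\le\beta\|u^j-u^*\|_2$, so the ratio of the residuals in Step 4 is at most $3\beta$. For large $k$ this is at most $\eta$, and the step is accepted. This proves the claim.

Consequently,

$$
\frac{\|u^k-u^*\|_1}{\|u^0-u^*\|_1}=\frac{\beta^k}{1+\beta+\dots+\beta^k}\ge\frac12\Big(\frac1{4(k+1)}\Big)^k\ge\Big(\frac1{16k}\Big)^k .\qquad\square
$$

## Summary and Outlook

For definable constraint sets, we have replaced the local and asymptotic convergence theorem of [19] by superlinear bounds for a safeguarded method that are uniform on all fine grids. For one time step with semialgebraic constraints, $O(\log\log(1/\varepsilon))$ iterations suffice on bounded sets of previous states and starting points. For the concatenated system under Assumption 2.3, the bound is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Example 2 shows that this is the exact order in the worst case over grids and inhomogeneous data.

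Some questions remain open. For nonlinear boundary value problems our result is local. The safeguard requires a bound for the contraction constant, and we have computed $C_K$ only for boxes. Explicit values for the second-order and semidefinite cones would be useful. It would also be of interest to know whether the concatenated system admits a mesh-independent doubly exponential rate when the data are fixed and analytic.

## References

[1] A. Alphonse, C. Christof, M. Hintermüller and I.P.A. Papadopoulos, A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities, arXiv preprint, 2024.

[2] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos and C. Sirotenko, LeAP-SSN: A semismooth Newton method with global convergence rates, arXiv:2508.16468, 2025.

[3] I. Ben Gharbia and J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, *Math. Program.* 134 (2012) 349–364.

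[4] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Math. Program.* 117 (2009) 5–19.

[5] X. Chen and S. Xiang, Newton iterations in implicit time-stepping scheme for differential linear complementarity systems, *Math. Program.* 138 (2013) 579–606.

[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* 20 (2020) 119–154.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[9] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[10] M. Hintermüller and M. Ulbrich, A mesh-independence result for semismooth Newton methods, *Math. Program.* 101 (2004) 151–184.

[11] S.J. Jones, D. Liao-McPherson and M.M. Nicotra, A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems, arXiv:2605.06991, 2026.

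[12] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998) 769–783.

[13] J.-S. Pang and D.E. Stewart, Differential variational inequalities, *Math. Program.* 113 (2008) 345–424.

[14] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

[15] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[16] T. Radzik, Newton's method for fractional combinatorial optimization, in *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 1992, pp. 659–669.

[17] A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Program.* 194 (2022) 159–190.

[18] T. Roubal, On semilocal convergence of a semismooth\* Newton method, arXiv:2611.32177, 2026.

[19] S. Steffensen, Semismooth Newton method for affine differential variational inequalities, *Pac. J. Optim.* 9 (2013) 323–343.

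[20] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, *SIAM J. Optim.* 13 (2003) 805–841.

[21] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051–1094.
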